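# A Cube-Root Limit for Minimax Simple Bayes Estimators of a Normal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maruyama (2026) gave a closed-form minimaxity condition, under entropy loss, for generalized Bayes estimators of a normal variance whose shrinkage factor is a rational function of degree one. We determine how far the risk can be lowered when any prior and any fixed degree are allowed. Let $p$ be the dimension of the mean, $n$ the residual degrees of freedom, and $\nu=\min(n,p)$. A minimax generalized Bayes estimator of degree at most $d$ improves on the unbiased estimator by at most $C_d\,\nu^{1/3}/n^2$, at every parameter value. For $\nu\ge1000$, an explicit estimator of degree two attains this order. We also find the best constant for degree two as $\nu\to\infty$. Finally, for each $d$ and all large $n$, no estimator of degree at most $d$ is both admissible and minimax.

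*MSC:* Primary 62C20; secondary 62C15.
*Keywords:* minimaxity, generalized Bayes, admissibility, entropy loss, rational function.

## 1. Introduction

We observe $X\sim N_p(\theta,\sigma^2I_p)$ and, independently, $S\sim\sigma^2\chi^2_n$, with both parameters unknown. An estimator $\delta$ of $\sigma^2$ incurs the entropy loss $\ell(\delta/\sigma^2)$, where $\ell(t)=t-\log t-1$. Write

$$W=\|X\|^2/S,\qquad \tau=\|\theta\|^2/\sigma^2,\qquad \nu=\min(n,p).$$

We consider estimators

$$\delta=\{1-\phi(W)\}\frac Sn=\frac{S}{n+g(W)}\tag{1.1}$$

that are positive and finite for $W>0$. The *gain* of $\delta$ is

$$\Delta(\tau)=E\,\ell\{S/(n\sigma^2)\}-E\,\ell(\delta/\sigma^2).$$

Since $S/n$ is minimax with constant risk, $\delta$ is minimax exactly when $\Delta\ge0$ everywhere.

The first improvement on $S/n$ was the truncated estimator of Stein (1964). Generalized Bayes improvements followed in Brewster and Zidek (1974) and Strawderman (1974), and Rukhin (1987, 1992) studied the size of the gain. Maruyama and Strawderman (2006) found a generalized Bayes estimator that involves no integrals,

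$$\Bigl(1-\frac{\alpha}{\alpha+1+W}\Bigr)\frac Sn.\tag{1.2}$$

Maruyama (2026) proved it minimax for $0<\alpha\le\{\sqrt{(n+2)^2+16p}-(n+2)\}/(2n)$.

For estimating the mean, a factor this simple is enough for admissibility. With $\alpha=(p-2)/(n+2)$, $p\ge3$ and $n\ge2$, the factor in (1.2) applied to $X$ gives an admissible minimax estimator of $\theta$ under scaled quadratic loss (Maruyama and Strawderman, 2021). We ask what simplicity costs for the variance.

Say that (1.1) has *degree at most $d$* if $\phi$, or equivalently $g$, is a ratio of real polynomials of degree at most $d$. Thus (1.2) has degree one. Let $\mathcal G_d(n,p)$ be the supremum of $\Delta(\tau)$ over all $\tau$ and all minimax generalized Bayes estimators of degree at most $d$. The prior need not be invariant or a normal scale mixture. We prove that

$$\frac{\nu^{1/3}}{5n^2}\le\mathcal G_d(n,p)\le C_d\,\frac{\nu^{1/3}}{n^2}\qquad(d\ge2,\ \nu\ge1000),\tag{1.3}$$

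where the upper bound holds for all $n$ and $p$. We also prove that $\mathcal G_1\le C/n^2$ and that

$$\mathcal G_2(n,p)\sim\frac3{n^2}\Bigl(\frac1n+\frac3p\Bigr)^{-1/3}\qquad(\nu\to\infty).$$

When $p=n$, for example, degree one gains $O(n^{-2})$ and degree two gains order $n^{-5/3}$. No higher fixed degree improves that order, although Stein's estimator gains order $n^{-1}$.

Section 2 derives the new estimator and the constraints that Bayesianity places on a rational $g$. Section 3 gives a closed-form minimaxity condition. Section 4 proves the upper bounds on the gain, and Section 5 treats admissibility. Throughout, $D=w\,d/dw$, and $c,C$ denote positive constants that may change from line to line.

## 2. Bayesianity

Put $\eta=1/\sigma^2$. For a nonzero prior measure $\Pi$, let

$$m(x,s)=\iint\eta^{(p+n)/2}\exp\{-\eta(\|x-\theta\|^2+s)/2\}\,\Pi(d\theta,d\eta).$$

We call $\delta$ generalized Bayes if, for some $\Pi$, this is finite for all $x$ and all $s>0$, and $1/\delta=-2\,\partial_s\log m$.

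Our prior is the usual invariant prior multiplied by a square. For $n\ge5$ and $a>0$, let

$$\pi(\theta,\eta)=\frac1\eta\Bigl(\|\theta\|^2-\frac{a+p+2}{\eta}\Bigr)^2,\qquad \beta=\frac{n-2}{n-4}\{(a+2)^2+2p\}.\tag{2.1}$$

**Theorem 2.1.** *The generalized Bayes estimator under (2.1) is*

$$\delta_a=S\Big/\Bigl\{n+\frac{4(aY-\beta)}{Y^2-2aY+\beta}\Bigr\},\qquad Y=(n-2)W.\tag{2.2}$$

*Proof.* If $\theta\sim N_p(x,I_p/\eta)$, then $\|\theta\|^2$ has mean $\|x\|^2+p/\eta$ and variance $4\|x\|^2/\eta+2p/\eta^2$. Hence, with $y=(n-2)\|x\|^2/s$,

$$
\begin{aligned}
m(x,s)&\propto\int_0^\infty\eta^{n/2-1}e^{-\eta s/2}\Bigl\{\|x\|^4-\frac{2a\|x\|^2}\eta+\frac{(a+2)^2+2p}{\eta^2}\Bigr\}d\eta\\
&\propto s^{2-n/2}(y^2-2ay+\beta).
\end{aligned}\tag{2.3}
$$

Logarithmic differentiation gives (2.2). ∎

We turn to arbitrary priors. In the variables $(x,q)$, where $q=s+\|x\|^2$, every marginal $m$ is the Laplace transform of a positive measure in $(\eta\theta,-\eta/2)$. It is finite on the open convex set $\{q>\|x\|^2\}$.

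We use two standard facts (Brown, 1986, Chapter 2). A finite positive pointwise limit of Laplace transforms of positive measures on such a set is again such a transform. Also, a transform that converges absolutely on an open set determines its signed measure.

**Lemma 2.2.** *Suppose that $g$ is rational and (1.1) is generalized Bayes.*

1. *Every pole of $g(w)/(2w)$ in $\operatorname{Re}w>0$ is simple and nonreal, and its residue is a positive integer.*
2. *The value $g(0)$ is finite. Define $\kappa$ and $M$ by $2\kappa=n+g(0)$, $2D\log M=g-g(0)$ and $M(0)=1$. Then $m_0(x,s)=s^{-\kappa}M(\|x\|^2/s)$ is, in the variables $(x,q)$, the Laplace transform of a positive measure.*
3. *For $w>0$, we have $Dg\ge-(n+g)\,w/(1+w)$.*

*Proof.* Fix a unit vector $e$. The function $F(w)=w^{-n/2}m(e,1/w)$ is holomorphic in $\operatorname{Re}w>0$ and positive for $w>0$. It satisfies $g/(2w)=F'/F$. The poles in question are therefore the zeros of $F$, and the residues are their multiplicities. This proves part 1.

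Since $\partial_s\log m$ is continuous at $x=0$, the value $g(0)$ is finite. The functions $m$ and $m_0$ have the same logarithmic derivative in $s$. Thus $m(x,s)=h(x)m_0(x,s)$, with $h$ continuous and positive, and

$$m_0(x,s)=\lim_{\lambda\downarrow0}\lambda^{2\kappa}m(\lambda x,\lambda^2s)/h(0).$$

Each function on the right is the Laplace transform of a positive measure. Part 2 follows.

By part 2, $K(\xi)=\log m_0(\xi e,1-\xi^2)$ is even and convex on $(-1,1)$. So $\xi K'(\xi)$ is nondecreasing on $(0,1)$. With $w=\xi^2/(1-\xi^2)$, differentiation gives

$$\xi K'(\xi)=(1+w)\{n+g(w)\}-2\kappa.$$

Hence $(1+w)(n+g)$ is nondecreasing, which is part 3. ∎

## 3. Minimaxity

Let $U=\|X\|^2/\sigma^2$ and $V=S/\sigma^2$. Then

$$\Delta=E[(V/n-1)\phi(W)-\ell\{1-\phi(W)\}].\tag{3.1}$$

The chi-square identity (Efron and Morris, 1976) gives $E[(V-n)h(W)]=-2E[Dh(W)]$ for smooth $h$ with $h$ and $Dh$ bounded. Define

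$$G=n\phi=\frac g{1+g/n},\qquad\Gamma=-2DG-n^2\ell(1-G/n).\tag{3.2}$$

Then $n^2\Delta=E\,\Gamma(W)$ whenever $G$ and $DG$ are bounded.

For $\phi\le0$ we have $\ell(1-\phi)\le\phi^2/2$. For $0\le\phi<1$ we have $\ell(1-\phi)\le\phi^2/\{2(1-\phi)\}$, the inequality used by Maruyama (2026). With $g_+=\max(g,0)$, these give

$$\Gamma\ge(1+g/n)^{-2}\Bigl\{-2Dg-\frac{g^2}2-\frac{g_+^3}{2n}\Bigr\}.\tag{3.3}$$

**Theorem 3.1.** *Suppose that $\nu\ge1000$ and*

$$\frac p2\le a\le\frac{p}{1+10\nu^{-1/3}}.\tag{3.4}$$

*Then $\delta_a$ is minimax, and*

$$\Delta(\tau)\ge\frac{2a}{n^2(p+\tau-a)}\qquad\text{for all }\tau\ge0.$$

*At the right endpoint of (3.4), $\Delta(0)\ge\nu^{1/3}/(5n^2)$.*

*Proof.* Put $v=Y/a-1\ge-1$ and

$$\varepsilon^2=\frac{\beta-a^2}{a^2}=\frac2{n-4}+\frac{n-2}{n-4}\cdot\frac{4a+2p+4}{a^2}.\tag{3.5}$$

For $\nu\ge1000$ and $p/2\le a\le p$, we have $2/\nu\le\varepsilon^2\le18.1/\nu$. Since $D=(1+v)\,d/dv$, direct calculation gives

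$$g=\frac{4(v-\varepsilon^2)}{v^2+\varepsilon^2},\qquad-2Dg-\frac{g^2}2=2g-\Lambda,\qquad\Lambda=\frac{8\varepsilon^2(1+v)^2}{(v^2+\varepsilon^2)^2}.\tag{3.6}$$

*A bound for all $v$.* From $2\varepsilon|v|\le v^2+\varepsilon^2$ we obtain

$$g\le\sqrt{2\nu},\qquad|g|\le\sqrt{2\nu}+4\le0.05\nu,\qquad\Lambda\le2(\sqrt{2\nu}+1)^2\le4.2\nu.$$

In particular $g_+^3/(2n)\le g_+$ and $|g|/n\le0.05$. By (3.3),

$$\Gamma\ge-4.3\nu/0.95^2\ge-4.8\nu.\tag{3.7}$$

*A bound for $v\ge v_0=2\varepsilon^{2/3}$.* Here $v_0\le5.26\nu^{-1/3}\le0.53$ and $\varepsilon^2=v_0^3/8$. Therefore

$$\frac4v\ge g\ge\frac4v\cdot\frac{1-v_0^2/8}{1+v_0/8}\ge\frac{3.6}v.$$

Using also $2/n\le\varepsilon^2$, we get

$$\frac\Lambda g\le\frac{2\varepsilon^2(1+v)^2}{v^2(v-\varepsilon^2)}\le\frac{(1+v_0)^2}{4(1-v_0^2/8)}\le0.61,\qquad\frac{g^2}{2n}\le\frac{4\varepsilon^2}{v_0^2}=\frac{v_0}2\le0.27.$$

Hence (3.3) gives

$$\Gamma\ge1.12\,g/1.05^2\ge3.6/v\qquad(v\ge v_0).\tag{3.8}$$

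*The probability that $v<v_0$.* Let $0<\rho<1$, $h=(1-\rho)/(2\rho)$ and $\iota=(1-\rho)/(1+\rho)$. Apply Markov's inequality to $\exp\{\nu h(\rho V/n-U/p)/2\}$. The chi-square moment generating functions and Bernoulli's inequality give

$$
\begin{aligned}
P(U/p\le\rho V/n)&\le\{(1+h)(1-\rho h)\}^{-\nu/2}\exp\Bigl\{-\frac{\nu h\tau}{2p(1+h)}\Bigr\}\\
&\le\exp\Bigl(-\frac{\nu\iota^2}2-\frac{\nu\iota\tau}{2p}\Bigr).
\end{aligned}\tag{3.9}
$$

By (3.4), the event $v<v_0$ implies the event in (3.9) with

$$\rho=\frac{1+5.3\nu^{-1/3}}{1+10\nu^{-1/3}},\qquad\text{for which}\quad\iota\ge1.33\,\nu^{-1/3}.$$

Since $\nu\iota\ge2$ and $\nu\ge1000$, it follows that

$$5\nu\,P(v<v_0)\le5\nu\,e^{-0.88\nu^{1/3}}\frac p{p+\tau}\le0.76\,\frac p{p+\tau}.\tag{3.10}$$

*Conclusion.* Let $\bar v=Ev=(p+\tau-a)/a$, so that $\bar v\ge10\nu^{-1/3}$. The tangent line $2/\bar v-v/\bar v^2$ lies below $1/v$ for $v>0$, and it is at most $0.003\nu$ for $v\ge-1$. By (3.7) and (3.8),

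$$\Gamma\ge3.6\,(2/\bar v-v/\bar v^2)-5\nu\,\mathbf 1\{v<v_0\}.\tag{3.11}$$

Take expectations, and use (3.10) and $p/(p+\tau)\le2/\bar v$. We obtain $n^2\Delta\ge(3.6-1.52)/\bar v\ge2/\bar v$. ∎

**Remark 3.1.** For (1.2), $g=n\alpha/(1+w)$. With $r=w/(1+w)$, formula (3.2) gives $\Gamma\le2Gr-G^2/2\le2r^2$. At $\tau=0$, the variable $r$ is Beta$(p/2,n/2)$. Thus every $\alpha>0$ satisfies

$$\sup_\tau\Delta(\tau)\le2/n^2,\qquad\Delta(0)\le6\nu^2/n^4.$$

At the origin, $\delta_a$ with the largest $a$ in (3.4) therefore gains at least $n^{1/3}/30$ times as much as any member of (1.2).

**Remark 3.2.** If Bayesianity is dropped, degree two suffices for a gain of order $\nu/n^2$ when $\nu$ is large. Replace $g$ in (3.6) by $g/2$, which violates part 1 of Lemma 2.2. Take $a=p/(1+K\nu^{-1/2})$, where $K\ge36$ and $\nu\ge K^2$.

The expression in braces in (3.3) becomes $g+g^2/8-\Lambda/2-g_+^3/(16n)$. For $v\ge4\varepsilon$ we have $g\ge3.6/v$ and $\Lambda/2\le g^2/24$, so $\Gamma\ge c/v^2$. Everywhere, $\Gamma\ge-5\nu$.

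The bound (3.9) applies to the event $v<4\varepsilon$ with $\iota\ge K\nu^{-1/2}/8$. Also $Ev^2\le C\bar v^2$, and the Cauchy–Schwarz inequality gives $E[v^{-2};v\ge4\varepsilon]\ge P(v\ge4\varepsilon)^2/Ev^2$. With $\xi=\sqrt\nu\,\tau/p$, we get

$$n^2\Delta/\nu\ge c\,(K+2\xi)^{-2}-5\exp(-K^2/128-K\xi/16).$$

For a large absolute constant $K$, this is at least $(c/2)(K+2\xi)^{-2}$ for all $\xi\ge0$. The estimator is then minimax, and its gain at the origin is at least a constant times $\nu/n^2$.

## 4. A lower bound on the risk

**Theorem 4.1.** *For each $d$ there is a constant $C_d$ such that, for all $n,p\ge1$,*

$$\mathcal G_d(n,p)\le C_d\,\nu^{1/3}/n^2.$$

*Moreover, $\mathcal G_1(n,p)\le C/n^2$ for an absolute constant $C$.*

We first show that only values of $g$ near the typical value of $W$ matter. Put

$$k=\min(n,p+\tau),\qquad\bar w=(p+\tau)/n,\qquad T=\log(W/\bar w).$$

The eighth moments of $U/(p+\tau)-1$ and $V/n-1$ are $O(k^{-4})$. Consequently $T=O_P(k^{-1/2})$ as $k\to\infty$, and $P(|T|>c)=O(k^{-4})$ for each fixed $c>0$.

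**Lemma 4.2.** *Let $n\ge9$ and let $g$ be rational. Let $\zeta:\mathbb R\to[0,1]$ be smooth, compactly supported, and equal to one near zero. Then $n^2\Delta(\tau)\le Ck$, and*

$$n^2\Delta(\tau)\le E[\zeta(T)\Gamma(W)-2\zeta'(T)G(W)]+C_\zeta/k.\tag{4.1}$$

*The constants do not depend on $g,n,p,\tau$.*

*Proof.* Given $J\sim\mathrm{Po}(\tau/2)$, let $U\sim\chi^2_N$ with $N=p+2J$. Conditionally on $J$, the sum $U+V$ is independent of

$$b=E[V/n\mid W,J]=\frac{(n+N)V}{n(U+V)}.$$

We have

$$(b-1)(U+V)=N(V/n-U/N),\qquad V/n=b\,(U+V)/(n+N).$$

Taking conditional $L^8$ and $L^4$ norms and using the independence gives

$$\|b-1\|_8\le C\sqrt{\min(n,N)}/n,\qquad\|1/b\|_4\le\|n/V\|_4\le C.$$

Since $\ell(b)\le(b-1)^2/b$ and $EN^2\le C(p+\tau)^2$, it follows that $\{E\,\ell(b)^2\}^{1/2}\le Ck/n^2$.

The conditional mean of the integrand in (3.1), given $(W,J)$, is

$$\ell(b)-\ell\{b(1-\phi)\}\le\ell(b).$$

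This proves the first bound. For (4.1), split the integrand with the weights $\zeta(T)$ and $1-\zeta(T)$. Apply the chi-square identity to the first part. By the Cauchy–Schwarz inequality, the second part contributes at most $Ck\,P\{\zeta(T)\ne1\}^{1/2}\le C_\zeta/k$ to $n^2\Delta$. ∎

For comparison, the gain of Stein's estimator at $\tau=0$ is $E[\ell(b);b>1]$. By the moment bound above and the central limit theorem, this has order $\nu/n^2$ for large $\nu$.

In the sequences below, $n$, $p$, $\tau$ and $g$ may all vary, and we suppress the index.

**Lemma 4.3.** *Take a sequence of minimax estimators of degree at most $d$, and values of $\tau$ for which $k\to\infty$. Along a subsequence, $g(\bar wz)$ converges to a rational function $g_\infty(z)$, locally uniformly outside a finite subset of $\mathbb C$. At all but finitely many $z>1$,*

$$-2z\,g_\infty'(z)-g_\infty(z)^2/2\ge0.\tag{4.2}$$

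*Proof.* Write $G(\bar wz)=A\,P_1(z)/P_2(z)$, where $A\ge0$ and the polynomials have degree at most $d$ and coefficient vectors of norm one. Pass to a subsequence along which both polynomials converge and $A$ converges in $[0,\infty]$.

Let $z_0>1$ be a zero of neither limiting polynomial. Apply (4.1) at the noncentrality $\tau'$ given by $p+\tau'=z_0(p+\tau)$, choosing $\zeta$ with small support. On that support, $cA\le|G|\le CA$ and $|DG|\le CA$. Since $\ell(1-x)\ge c\min(x^2,|x|)$, minimaxity gives

$$0\le n^2\Delta(\tau')\le CA-c\min(A^2,nA)\,E\zeta(T)+o(1).$$

Here $n\to\infty$ and $E\zeta(T)\to1$, so $A$ has a finite limit.

Thus $G(\bar wz)$ converges as stated, and $g=G/(1-G/n)$ has the same limit. The right side of (4.1) at $\tau'$ now tends to the left side of (4.2) at $z_0$, which must therefore be nonnegative. ∎

*Proof of Theorem 4.1.* Take any sequence of minimax generalized Bayes estimators of degree at most $d$, and values of $\tau$, such that $n^2\Delta(\tau)\to\infty$. It suffices to show that $d\ge2$ and that $n^2\Delta(\tau)=O(\nu^{1/3})$ along a subsequence. Constants in this proof may depend on the subsequence.

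Since $\Delta\le E\,\ell(V/n)$, we have $n\to\infty$. Then $k\to\infty$ by Lemma 4.2. Pass to the subsequence of Lemma 4.3. Regard $g$ and $g_\infty$ as functions of $t=\log(w/\bar w)$, so that $D=d/dt$.

*Step 1: exactly two poles approach $t=0$.* Choose $c_0\in(0,1)$ so that convergence is locally uniform on $0<|t|\le c_0$. All poles of $g$ in this disc tend to zero. By Lemma 2.2 they are simple, occur in conjugate pairs, and have positive even residues in the variable $t$.

The sum of these residues is a contour integral over $|t|=c_0$, so it converges. Hence it eventually equals $4j$ for a fixed integer $j\ge0$. Let $R$ be what remains of $g$ after the principal parts are subtracted. By the maximum principle, $R$ converges uniformly on the disc, so

$$g_\infty=4j/t+R_\infty(t)$$

with $R_\infty$ holomorphic. As $t\downarrow0$, the left side of (4.2) is $8j(1-j)/t^2+O(1/t)$. Therefore $j\le1$.

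Fix $\zeta$ supported in $(-c_0/4,c_0/4)$. If $j=0$, then $G$ and $\Gamma$ are bounded on its support, and (4.1) contradicts $n^2\Delta\to\infty$. So $j=1$, and in particular $d\ge2$.

Write the two poles as $t_0\pm i\omega$, where $t_0\to0$ and $0<\omega\to0$. For real $|t|\le c_0/2$,

$$g=\frac{4u}{\varrho^2}+R(t),\qquad u=t-t_0,\qquad\varrho=(u^2+\omega^2)^{1/2},\tag{4.3}$$

with $R$ and $R'$ bounded.

*Step 2: the poles cannot be too close to the real axis.* At $u=-2\omega$, we eventually have $g<0$ and $w\le2\bar w$. At the same point, $Dg=-12/(25\omega^2)+O(1)$. Part 3 of Lemma 2.2 gives $Dg\ge-nw/(1+w)\ge-2k$ there. Hence, eventually,

$$\omega^{-2}\le5k\le5n.\tag{4.4}$$

*Step 3: a pointwise bound on $\Gamma$.* By (4.3) and (4.4), $|g|\le C/\varrho=o(n)$ and $|Dg|\le C/\varrho^2$. Expanding (3.2) gives

$$\Gamma=-2Dg-g^2/2+O\{(|g\,Dg|+|g|^3)/n\}.$$

When (4.3) is substituted, the two terms $\pm8u^2/\varrho^4$ cancel. Using $1/n\le5\omega^2$, we obtain

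$$\Gamma=-\frac{8\omega^2}{\varrho^4}-\frac{4R(t_0)\,u}{\varrho^2}+O\Bigl(1+\frac{\omega^2}{\varrho^3}\Bigr).\tag{4.5}$$

Since $\omega\le\varrho$, this implies

$$\Gamma\le\frac C\varrho-\frac{8\omega^2}{\varrho^4}\le C'\omega^{-2/3}.\tag{4.6}$$

On the support of $\zeta'$, the function $G$ is bounded. Thus (4.1) and (4.4) give $n^2\Delta(\tau)=O(k^{1/3})$.

*Step 4: $k\sim\nu$.* Suppose that $\bar we^{t_0}\ge p/n$ infinitely often. For those terms, choose $\tau'\ge0$ with $(p+\tau')/n=\bar we^{t_0}$.

Under $\tau'$ we have $u=O_P(k^{-1/2})=O_P(\omega)$. So with probability at least $1/2$, we have $\varrho\le C\omega$, and then $\Gamma\le-c\,\omega^{-2}$ by (4.6). Applying (4.1) and (4.6) at $\tau'$ gives

$$n^2\Delta(\tau')\le-c\,\omega^{-2}+C\omega^{-2/3},$$

which is eventually negative. This contradicts minimaxity.

Hence $p+\tau<pe^{-t_0}$ eventually. It follows that $\tau=o(p)$ and $k\sim\nu$, and Step 3 completes the proof. ∎

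Theorems 2.1, 3.1 and 4.1 together prove (1.3). In degree two, the priors (2.1) are also optimal in the constant.

**Theorem 4.4.** *Let $h=2(1/n+3/p)^{1/3}$. As $\nu\to\infty$,*

$$n^2\,\mathcal G_2(n,p)\sim6/h.$$

*For large $\nu$, the estimator $\delta_a$ with $a=p/(1+h)$ is minimax, and its gain at $\tau=0$ is asymptotic to $\mathcal G_2(n,p)$.*

*Proof.* For this $a$, formula (3.5) gives $\varepsilon^2\sim2/n+6/p=h^3/4$. By (3.3) and (3.6), uniformly in $v\ge3h/4$,

$$\Gamma\ge\frac8v\Bigl\{1-\frac{\varepsilon^2(1+v)^2}{v^3}-o(1)\Bigr\}\ge\frac8v\Bigl\{\frac{11}{27}-o(1)\Bigr\}\ge\frac3v.\tag{4.7}$$

The bound (3.9), with $\iota\sim h/8$, gives $5\nu P(v<3h/4)=o(1)\,p/(p+\tau)$ uniformly in $\tau$. The argument of (3.11), with $3$ in place of $3.6$ and $3h/4$ in place of $v_0$, now proves minimaxity.

At $\tau=0$ we have $v/h\to1$ in probability. So (3.7) and (4.7) give $n^2\Delta(0)\ge\{6-o(1)\}/h$.

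For the converse, take a sequence as in the proof of Theorem 4.1, with $d=2$. Let $w_1=\bar we^{t_0+i\omega}$ and let $w_2$ be its conjugate. These are the only poles of $g$ on the Riemann sphere.

For each estimator in the sequence, let $\tau\to\infty$. Minimaxity and Fatou's lemma give $E\,\ell\{V/(n+g(\infty))\}\le E\,\ell(V/n)$, which forces $g(\infty)=0$. Hence

$$g=\frac{2w_1}{w-w_1}+\frac{2w_2}{w-w_2}.$$

This is the form (2.2), with $a=(n-2)\operatorname{Re}w_1\sim p$ and with $\beta'=a^2(1+\tan^2\omega)$ in place of $\beta$.

The function $m_0$ of Lemma 2.2 is proportional to $s^{2-n/2}(y^2-2ay+\beta')$. By the calculation (2.3), it is a positive multiple of the marginal of the signed density

$$\frac1\eta\Bigl(\|\theta\|^2-\frac{a+p+2}\eta\Bigr)^2+\frac{n-4}{n-2}\cdot\frac{\beta'-\beta}{\eta^3}.$$

By part 2 of Lemma 2.2 and uniqueness of Laplace transforms, this density is nonnegative. The square vanishes when $\eta\|\theta\|^2=a+p+2$, so $\beta'\ge\beta$. Therefore $\tan^2\omega\ge\varepsilon^2\sim h^3/4$.

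Finally, $g_\infty=4/(e^t-1)=4/t-2+O(t)$, so $R(t_0)\to-2$. For $\varrho>\omega^{1/3}$, (4.6) gives $\Gamma\le C\omega^{-1/3}$. For $\varrho\le\omega^{1/3}$, (4.5) gives

$$\Gamma\le\frac{8+o(1)}\varrho-\frac{\{8-o(1)\}\,\omega^2}{\varrho^4}.$$

The maximum of $8/\varrho-8\omega^2/\varrho^4$ is $6(4\omega^2)^{-1/3}$. By (4.1),

$$n^2\Delta(\tau)\le\{6+o(1)\}(4\omega^2)^{-1/3}\le\{6+o(1)\}/h.$$

Every sequence with $n^2\Delta\to\infty$ has a subsequence satisfying this bound, which proves the theorem. ∎

## 5. Inadmissibility

The last result does not assume that the estimator is generalized Bayes.

**Theorem 5.1.** *For each $d$ there is an $n_d$ such that, for all $n\ge n_d$ and all $p\ge1$, every minimax estimator of degree at most $d$ is inadmissible.*

*Proof.* We first find the form of an admissible minimax estimator with rational $g$. Write $\delta=(S+\|X\|^2)\chi(r)$, where $r=W/(1+W)$, and put $N_j=n+p+2j$.

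Fix $r_1\in(1/2,1)$ and let $I=[r_1/2,r_1]$. Let $P_j$ be the Beta$(p/2+j,n/2)$ law conditioned on $I$. The signed measures

$$Q_j(dr)=\{\chi(r)-1/N_j\}\,P_j(dr)$$

converge weakly to the point mass $Q_\infty$ of size $\chi(r_1)>0$ at $r_1$. Their mixtures over $j\in\{0,1,\dots,\infty\}$ therefore form a convex set that is compact for weak convergence.

Suppose this set omits zero. By separation, some continuous $f$ on $I$ satisfies $\int f\,dQ_j\le-1$ for all $j$. Replace $\chi$ by $\chi e^{\lambda f}$ on $I$. Given $J=j$, the risk changes by a positive multiple of $\lambda\int f\,dQ_j+O(\lambda^2)$, and the remainder is uniform in $j$. For small $\lambda>0$ every conditional risk decreases, contradicting admissibility.

So some mixture is zero. It gives no weight to $Q_\infty$, because the other measures have no atoms. Thus there are $c_j\ge0$, not all zero, such that

$$\chi(r)\sum_jN_jc_jr^j=\sum_jc_jr^j<\infty\qquad\text{for almost all }r\in I.$$

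The series $H(r)=\sum_jc_jr^j$ converges for $|r|<r_1$. By the identity theorem, throughout that disc,

$$(1+w)\{n+g(w)\}=n+p+2r\,\frac{H'(r)}{H(r)},\qquad r=\frac w{1+w}.\tag{5.1}$$

This has two consequences. First, $H'/H\ge0$ on $(0,r_1)$ and $r_1$ is arbitrary, so

$$g(w)\ge\frac{p-nw}{1+w}\qquad(w>0).\tag{5.2}$$

Second, (5.1) says that

$$g\,\frac{dw}w=\frac{p-nw}{1+w}\,\frac{dw}w+2\,d\log H.$$

By the argument principle, the mean of $g$ is at least $p$ on every circle about zero that has radius less than $1/4$ and avoids the poles.

Now suppose there are admissible minimax estimators of degree at most $d$ along a sequence with $n\to\infty$. Passing to a subsequence, either $p\to\infty$ or $p$ is constant.

If $p\to\infty$, apply Lemma 4.3 with $\tau=0$. Then $g(pz/n)$ has a finite limit for all but finitely many $z\in(0,1)$. But (5.2) gives $g(pz/n)\ge\nu(1-z)/2\to\infty$, a contradiction.

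If $p$ is constant, apply Lemma 4.3 with $\tau=\sqrt n$, so that $\bar w\to0$. The mean of $g_\infty$ over every sufficiently large circle about zero is then at least $p$. However, (4.2) rules out $g_\infty(z)\sim\gamma z^j$ with $\gamma\ne0$ and $j\ge0$. So $g_\infty$ vanishes at infinity and these means tend to zero, again a contradiction. ∎

**Remark 5.1.** Conditioning on $J$, and the necessary condition (5.2), go back to Stein (1964). The separation step is a complete class argument in the spirit of Stein (1955). Datta and Polson (2025) study a related question, namely which polynomial log-marginals can come from a prior in the normal means problem.

The cube root comes from the residues. Minimaxity allows a total residue of at most four near the typical value of $W$, while Bayesianity allows only multiples of four. At exactly four, the leading term of the gain cancels, and the exponent $1/3$ results from balancing the two terms left in (4.6).

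The constants $C_d$ and $n_d$ come from compactness and are not explicit. The threshold $1000$ has not been optimized, and we do not claim that the upper bound in (1.3) is attained below it.

## References

Brewster, J. F. and Zidek, J. V. (1974). Improving on equivariant estimators. *Ann. Statist.* **2**, 21–38.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families.* IMS, Hayward, CA.

Datta, J. and Polson, N. G. (2025). Polynomial log-marginals and Tweedie's formula: when is Bayes possible? arXiv:2509.05823.

Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **4**, 11–21.

Maruyama, Y. (2026). Minimax simple Bayes estimators of a normal variance. arXiv:2603.00553.

Maruyama, Y. and Strawderman, W. E. (2006). A new class of minimax generalized Bayes estimators of a normal variance. *J. Statist. Plann. Inference* **136**, 3822–3836.

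Maruyama, Y. and Strawderman, W. E. (2021). On admissible estimation of a mean vector when the scale is unknown. arXiv:2102.12079.

Rukhin, A. L. (1987). How much better are better estimators of a normal variance. *J. Amer. Statist. Assoc.* **82**, 925–928.

Rukhin, A. L. (1992). Asymptotic risk behavior of mean vector and variance estimators and the problem of positive normal mean. *Ann. Inst. Statist. Math.* **44**, 299–311.

Stein, C. (1955). A necessary and sufficient condition for admissibility. *Ann. Math. Statist.* **26**, 518–522.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* **16**, 155–160.

Strawderman, W. E. (1974). Minimax estimation of powers of the variance of a normal population under squared error loss. *Ann. Statist.* **2**, 190–198.
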